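\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setenumerate{label={\upshape(\roman*)}, noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\Mzero}{\mathcal{M}^0_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bc}{\overline{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}

\title{Separating Probability Measures with Energy Distances\\
on Cartan--Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper answers a question of \citet{lyons14}: does every Cartan--Hadamard
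manifold of negative type have strong negative type? In other words, if the
energy distance of such a manifold is non-negative, must it separate
probability measures? We prove that the answer is yes in dimension two and no
in every dimension $n\ge3$. The positive part follows from a Cram\'er--Wold
theorem for all finite measures on any Cartan--Hadamard surface. The
counterexamples are smooth, rotationally symmetric, negatively curved, and
equal to hyperbolic space outside a compact set. Each carries two different
distributions, with smooth densities and exponential tails, at energy distance
zero.
\end{abstract}

\section{Introduction}

Metrics of negative type go back to \citet{schoenberg38}. They entered
statistics through the \emph{energy distance} between two distributions $P,Q$
on a metric space,
\[
  \E(P-Q)=2\,\mathbb E\, d(X,Y)-\mathbb E\, d(X,X')-\mathbb E\, d(Y,Y'),
\]
where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent and have finite first
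moments. The space has \emph{negative type} if this quantity is never negative.
It is then a squared maximum mean discrepancy (MMD; \citealp{sejdinovic13}).
The space has \emph{strong negative type} if, in addition, $\E(P-Q)=0$ forces
$P=Q$ \citep{zinger92}.

Applications rely on the second property. It makes energy two-sample tests
consistent against all alternatives, and it lets the distance covariance of
\citet{szekely07} characterize independence \citep{lyons13}. Negative type only
involves finite sets of points, so one would like to know when it implies
strong negative type. The closest relatives of Euclidean and hyperbolic space
are the \emph{Cartan--Hadamard manifolds}, i.e.\ the complete, simply connected
Riemannian manifolds of non-positive curvature. This leads to our question:
\begin{quote}
  On a Cartan--Hadamard manifold, does a non-negative energy distance
  automatically separate probability measures?
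\end{quote}

\subsection{Earlier results, contributions and outline}

Euclidean spaces have strong negative type, and so do separable Hilbert spaces
\citep{lyons13}. Real and complex hyperbolic spaces have negative type
\citep{faraut74}, as do all Cartan--Hadamard surfaces, by Crofton's formula
(see \citealp{chalopin15}, for a non-smooth version). The two results closest
to ours are the following.

\begin{theorem}[\citealp{hjorth02}; \citealp{lyons14}]\label{thm:known}
On a Cartan--Hadamard manifold of negative type, the energy distance separates
finitely supported probability measures. Real hyperbolic spaces have strong
negative type.
\end{theorem}

The first statement covers every geometry but only discrete measures. The
second covers all measures, but uses that hyperbolic half-spaces become
Euclidean half-spaces in the Klein model. The later treatment of hyperbolic
spaces, including complex ones, by \citet{guella23} rests on an explicit
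expansion of the distance. Neither tool exists in variable curvature. Lyons
recorded the general case as open, and to our knowledge it has remained so.

\begin{question}[\citealp{lyons14}]\label{q:lyons}
Do all Cartan--Hadamard manifolds of negative type have strong negative type?
\end{question}

\paragraph{Contributions.}
We settle Question~\ref{q:lyons} in each dimension. Theorem~\ref{thm:surface}
gives a positive answer for all surfaces, with no lower bound on the curvature.
Theorem~\ref{thm:counter} gives a counterexample for each $n\ge3$. On the way,
Theorem~\ref{thm:charac} characterizes strong negative type for negatively
curved metrics that are hyperbolic outside a compact set, and shows that it is
there equivalent to the control of weak convergence.

One step of our construction uses an idea of \citet[Sec.~4]{simon23}. If a kernel vanishes
at infinity, then mass spread over many remote points has almost no energy. A
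signed measure can therefore be given total mass zero almost for free. For the
same reason, a sequence whose energy tends to zero need not yield two
indistinguishable distributions, because part of its limit may sit at infinity.
We use the first observation to produce a manifold that is not of negative type
(Lem.~\ref{lem:cone}). We then deform hyperbolic space towards that manifold
and stop at the edge of negative type. At that point there is a normalized
sequence with vanishing energy, and the main difficulty resembles the one in
the second observation. We resolve it by working in a space that contains the limits at
infinity, and by proving that a null vector in this space is an ordinary
density (Lem.~\ref{lem:regularity}).

\paragraph{Outline.}
Section~\ref{sec:notation} collects notation and standard facts.
Section~\ref{sec:surface} treats surfaces. Section~\ref{sec:charac} studies
compact perturbations of hyperbolic space, Section~\ref{sec:counter} builds the
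counterexamples, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation and reminders}\label{sec:notation}

\paragraph{Energy.}
On a separable metric space, $\Pone$ is the set of Borel probability measures
with finite first moment, and $\Mzero$ is the set of multiples of differences
$P-Q$ with $P,Q\in\Pone$. For $\mu\in\Mzero$ we put
$\E(\mu):=-\iint d\dd\mu\dd\mu$. By the triangle inequality, $\E(P-Q)$ is
Lipschitz in $P$ and $Q$ for the $1$-Wasserstein distance. So negative type can
be tested on finitely supported measures or, on a manifold, on smooth compactly
supported densities.

\paragraph{Crofton formulas.}
Suppose that $d(x,x')=\int|\one_H(x)-\one_H(x')|\dd\lambda(H)$ for a
$\sigma$-finite measure $\lambda$ on a measurable family of sets $H$. Since
$\mu(H^c)=-\mu(H)$ for $\mu\in\Mzero$, Fubini's theorem gives
\begin{equation}\label{eq:crofton}
  \E(\mu)=2\int\mu(H)^2\dd\lambda(H).
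\end{equation}
Such a representation holds in hyperbolic space, with the invariant measure on
half-spaces, and on any Cartan--Hadamard surface, with the Liouville measure on
the geodesics that bound half-planes \citep[Chs.~17 and~19]{santalo76}.

\paragraph{Geometry.}
Manifolds and metrics are $C^\infty$. On a Cartan--Hadamard manifold $M$, two
distinct points lie on exactly one geodesic, all geodesics minimize length,
$d^2$ is smooth, and $d$ is convex on $M\times M$. The normal exponential map
of a complete geodesic is a diffeomorphism \citep{bishop69}. Every point is the
origin of a ray asymptotic to any given ray. If the curvature is at most
$-c<0$, then for any two non-asymptotic rays there is a complete geodesic whose
ends are asymptotic to them \citep{eberlein73}.

\paragraph{Pseudodifferential operators.}
We use two facts \citep[Sec.~18.1]{hormander85}. An operator $T$ with symbol in
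$S^k_{1,0}$ maps $H^s_{\rm comp}$ to $H^{s-k}_{\rm loc}$, with bounds given by
finitely many symbol seminorms. If $T$ is elliptic, and $\chi,\chi_1$ are
cut-off functions with $\chi_1=1$ near $\operatorname{supp}\chi$, then for $u$
supported in a fixed compact set,
\begin{equation}\label{eq:elliptic}
  \norm{\chi u}_{H^s}\le C\big(\norm{\chi_1Tu}_{H^{s-k}}+\norm{u}_{H^{s-1}}\big),
\end{equation}
and the left side is finite whenever the right side is.

\section{Dimension two: the energy distance always separates}
\label{sec:surface}

Let $M$ be a Cartan--Hadamard surface. Fix an orientation and a point $o$. For
$\theta\in\R/2\pi\mathbb Z$, let $c_\theta:\R\to M$ be the unit speed geodesic
that leaves $o$ at angle $\theta$, and let $\nu_\theta$ be its positive unit
normal. The map $\Phi_\theta(p,t):=\exp_{c_\theta(p)}(t\nu_\theta(p))$ is a
diffeomorphism from $\R^2$ to $M$. We write $(p_\theta,t_\theta)$ for its
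inverse, so that $p_\theta$ is the orthogonal projection onto $c_\theta$.

\begin{theorem}\label{thm:surface}
Let $\mu$ be a finite signed Borel measure on a Cartan--Hadamard surface. If
the image of $\mu$ under $p_\theta$ vanishes for every $\theta$, then $\mu=0$.
Consequently, every Cartan--Hadamard surface has strong negative type.
\end{theorem}

The proof approximates the constant kernel $1$, which gives zero energy to
$\mu$, by averages of one-dimensional distance kernels on thin strips. It is
related to the energy method of \citet{mukhometov77} for the geodesic ray
transform. \citet{lehtonen18} apply that method on Cartan--Hadamard manifolds
under decay and curvature assumptions. The version for half-planes below needs
no such assumption, and no regularity of $\mu$.

The level sets of $p_\theta$ are complete geodesics. The strips
$S_\epsilon(\theta,q):=\{q\le p_\theta\le q+\epsilon\}$ are convex, because a
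segment that meets a geodesic twice is contained in it. Define
\[
  V(\theta,p,t):=(\partial_\theta p_\theta)(\Phi_\theta(p,t)).
\]
For $R>0$ and $0<\epsilon<1$, write $[t]:=\max(-R,\min(t,R))$ and
\[
  k_{\epsilon,R}(x,x'):=\frac1{2\epsilon^2}\int_0^{2\pi}\!\!\int_{-R}^{R}
  \one_{\{x,x'\in S_\epsilon(\theta,q)\}}
  \big|V(\theta,q,[t_\theta(x)])-V(\theta,q,[t_\theta(x')])\big|\dd q\dd\theta .
\]
We need two lemmas. The first says that the projections of two points cross
transversally as $\theta$ varies. The second uses this to count the crossings.

\begin{lemma}\label{lem:transversal}
The functions $p_\theta,t_\theta$ are $1$-Lipschitz, and $\partial_tV>0$. For
$x\ne x'$, the function $u(\theta):=p_\theta(x)-p_\theta(x')$ has exactly two
zeros, both simple. For each compact $D\subset M$ there is a constant $C_D$
such that $|\{\theta:|u(\theta)|\le\epsilon\}|\le C_D\,\epsilon/d(x,x')$ for
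all distinct $x,x'\in D$ and all $\epsilon>0$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
We have $0\le k_{\epsilon,R}\le C_R$ on $M\times M$, uniformly in $\epsilon$.
For $x\neq x'$, $\limsup_{\epsilon\to0}k_{\epsilon,R}(x,x')\le1$. If moreover
$x,x'$ lie in the open ball $B_R$ of radius $R$ about $o$, then
$k_{\epsilon,R}(x,x')\to1$.
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:transversal}]
Let $K\le0$ be the curvature. In the coordinates $(p,t)$ the metric is
$y^2\mathrm dp^2+\mathrm dt^2$, where $y''+Ky=0$, $y(0)=1$, $y'(0)=0$, with
derivatives taken in $t$. Hence $y\ge1$, which gives the Lipschitz bounds.

Write $\partial_\theta c_\theta(p)=j_\theta(p)\nu_\theta(p)$. Then $j_\theta$
solves the Jacobi equation along $c_\theta$ with $j_\theta(0)=0$ and
$j_\theta'(0)=1$, so $j_\theta'\ge1$ on $\R$. The function
$z:=\langle\partial_\theta\Phi_\theta,\partial_p\Phi_\theta\rangle/y$ is the
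normal component of a Jacobi field along $t\mapsto\Phi_\theta(p,t)$. Thus
$z''+Kz=0$, with $z(0)=0$ and
\[
  z'(0)=\langle D_\theta\nu_\theta,c_\theta'\rangle
  =-\langle\nu_\theta,D_p\partial_\theta c_\theta\rangle=-j_\theta'(p).
\]
Differentiating $p_\theta(\Phi_\theta(p,t))=p$ in $\theta$ gives $V=-z/y$. The
Wronskian $zy'-z'y$ is constant in $t$, so $\partial_tV=j_\theta'(p)/y^2>0$.

We have $u(\theta)=0$ exactly when $c_\theta$ meets the geodesic through $x$
and $x'$ at a right angle. There is a unique such perpendicular through $o$,
with two orientations. At a zero $\theta_0$, with $q_0:=p_{\theta_0}(x)$,
\begin{equation}\label{eq:slope}
  u'(\theta_0)=V(\theta_0,q_0,t_{\theta_0}(x))-V(\theta_0,q_0,t_{\theta_0}(x'))\ne0 .
\end{equation}

Since $\partial_tV>0$, the map
$(\theta,x)\mapsto(\theta,p_\theta(x),\partial_\theta p_\theta(x))$ is an
injective local diffeomorphism, hence bi-Lipschitz on compact sets. So for
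$x,x'\in D$, the function $w:=u/d(x,x')$ satisfies $|w|+|w'|\ge c$ and
$|w'|+|w''|\le C$, where $c,C>0$ depend only on $D$. Cut the circle into a
bounded number of arcs of length at most $c/(4C)$. On each arc, either
$|w|\ge c/4$ throughout or $|w'|\ge c/4$ throughout. Hence
$|\{|w|\le\delta\}|\le C_D\delta$ for $\delta<c/4$. For larger $\delta$ the
bound is trivial.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:kernel}]
Let $D$ be the closed ball of radius $2R+1$ about $o$. It meets the segment
$[x,x']$ in a segment $[b,b']$ of length $\ell$, where $\ell:=0$ if the
intersection is empty. Suppose that $x,x'\in S_\epsilon(\theta,q)$ with
$|q|\le R$. Then the strip contains $[x,x']$, and all its points with
$|t_\theta|\le R$ lie in $D$. So along $[x,x']$ the $1$-Lipschitz function
$[t_\theta]$ is locally constant outside $D$, and
$|[t_\theta(x)]-[t_\theta(x')]|\le\ell$. The integrand defining
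$k_{\epsilon,R}$ is therefore at most $C_R'\ell$. If $\ell>0$, it vanishes
unless $b,b'\in S_\epsilon(\theta,q)$. By Lemma~\ref{lem:transversal}, this
confines $(\theta,q)$ to a set of measure at most $C_D\epsilon^2/\ell$. The
uniform bound follows.

Now fix $x\ne x'$. The set of $q\in\R$ with $x,x'\in S_\epsilon(\theta,q)$ has
length $(\epsilon-|u(\theta)|)_+$. As $\epsilon\to0$, the domain of integration
shrinks to the two points $(\theta_0,q_0)$. Near each of them,
$\epsilon^{-2}\int(\epsilon-|u|)_+\dd\theta\to1/|u'(\theta_0)|$, and the
difference in the integrand tends to
\[
  \big|V(\theta_0,q_0,[t_{\theta_0}(x)])-V(\theta_0,q_0,[t_{\theta_0}(x')])\big|.
\]
By \eqref{eq:slope} and the monotonicity of $V$ in $t$, this is at most
$|u'(\theta_0)|$. If $x,x'\in B_R$, then it equals $|u'(\theta_0)|$, and
$|q_0|<R$, so that each zero contributes exactly $1/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:surface}]
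By assumption $\mu$ gives mass zero to every strip and to every complete
geodesic. The geodesics through a point $x$ are uncountably many and disjoint
away from $x$. So one of them is $|\mu|$-null away from $x$, and
$\mu(\{x\})=0$. Hence the diagonal is $|\mu|\otimes|\mu|$-null.

Put $m_\epsilon(\theta,q,s):=\epsilon^{-1}\mu(S_\epsilon(\theta,q)\cap\{t_\theta>s\})$.
We have
\[
  |V(\theta,q,[t])-V(\theta,q,[t'])|
  =\int_{-R}^R|\one_{t>s}-\one_{t'>s}|\,\partial_tV(\theta,q,s)\dd s .
\]
Applying the computation behind \eqref{eq:crofton} in each strip gives
\[
  I(\epsilon,R):=\int_0^{2\pi}\!\!\int_{-R}^R\!\int_{-R}^R
  m_\epsilon^2\,\partial_tV\dd s\dd q\dd\theta
  =-\iint k_{\epsilon,R}\dd\mu\dd\mu .
\]
By Lemma~\ref{lem:kernel}, we may use dominated convergence on $B_R\times B_R$
and the reverse Fatou lemma on its complement. We get
\[
  \limsup_{\epsilon\to0}I(\epsilon,R)
  \le-\mu(B_R)^2+2\,|\mu|(M)\,|\mu|(M\setminus B_R).
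\]
The right side tends to $0$ as $R\to\infty$, while $I(\epsilon,R)$ is
non-negative and non-decreasing in $R$. So $I(\epsilon,R)\to0$ for every $R$,
i.e.\ $m_\epsilon\to0$ in $L^2_{\rm loc}$. For $f\in C_c^\infty(M)$, the
function $F(\theta,q,s):=f(\Phi_\theta(q,s))$ has compact support, and
\[
  \iiint m_\epsilon\,\partial_sF\dd s\dd q\dd\theta
  =\int_0^{2\pi}\!\!\int_M\frac1\epsilon\int_{p_\theta(x)-\epsilon}^{p_\theta(x)}
  F(\theta,q,t_\theta(x))\dd q\dd\mu(x)\dd\theta
  \;\longrightarrow\;2\pi\int f\dd\mu .
\]
The left side tends to $0$, so $\mu=0$.

Finally, in the coordinates $(\theta,q)$ the Liouville measure has a positive
density, namely a constant times the Wronskian $j_\theta'(q)$. By
\eqref{eq:crofton}, $\E\ge0$ on $\Mzero$, and $\E(\mu)=0$ implies that
$\mu(p_\theta>q)=0$ for almost all $(\theta,q)$. The image of $\mu$ under
$p_\theta$ then vanishes for almost all $\theta$, hence for all $\theta$ by
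weak continuity. So $\mu=0$.
\end{proof}

\section{Necessary and sufficient condition when the metric is hyperbolic
outside a compact set}\label{sec:charac}

Let $n\ge2$, and let $B\subset\R^n$ be the open unit ball with the Klein metric
$g_0$ of curvature $-1$, whose geodesics are straight chords. We call a metric
$g$ on $B$ \emph{admissible} if it has negative sectional curvature and equals
$g_0$ outside a compact ball $D\subset B$. Then $(B,g)$ is a Cartan--Hadamard
manifold with curvature at most $-c<0$. An \emph{admissible family}
$(g_\tau)_{\tau\in[0,1]}$ is a smooth family of admissible metrics with a
common $D$.

We identify $f\in L^2(B)$ with the measure $f\dd x$, where $\mathrm dx$ is
\emph{Lebesgue} measure. Distances grow logarithmically near $\partial B$, so
this measure has a finite first moment. Let $\mathcal V_m$ be the space of
polynomials of degree at most $m$ that are orthogonal in $L^2(B)$ to all
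polynomials of lower degree. For $f=\sum_mf_m$ with $f_m\in\mathcal V_m$, set
\[
  \norm{f}_s^2:=\sum_{m\ge0}(1+m)^{2s}\norm{f_m}_{L^2}^2 .
\]
Let $W^s$ be the completion of the polynomials for this norm, and $W^s_0$ the
subspace where $f_0=0$. With $a:=(n+1)/2$, define
\[
  \Lambda(g):=\inf\Big\{\E_g(f):f\in L^2(B),\ \textstyle\int f=0,\ \norm f_{-a}=1\Big\}.
\]
By Section~\ref{sec:notation}, $(B,g)$ has negative type if and only if
$\Lambda(g)\ge0$.

\begin{theorem}\label{thm:charac}
The number $\Lambda(g_\tau)$ is continuous in $\tau$ along admissible families.
For an admissible metric $g$ of negative type, the following are equivalent.
\begin{enumerate}
  \item $(B,g)$ has strong negative type.
  \item $\Lambda(g)>0$.
  \item For $P_j,P\in\Pone$, $\E_g(P_j-P)\to0$ implies that $P_j\to P$ weakly.
\end{enumerate}
If $\Lambda(g)=0$, there is a non-zero bounded $f\in C^\infty(B)$ with
$\int f=0$ and $\E_g(f)=0$.
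\end{theorem}

For kernels that vanish at infinity, the analogue of (i)~$\Rightarrow$~(iii) is
false, because mass can escape \citep{simon23}. The same risk is present here,
since $W^{-a}$ contains measures carried by $\partial B$. The last sentence of
the theorem is obtained by showing that a null vector has no such part.

The spaces $W^s$ are ordinary Sobolev spaces. Indeed, the projection of
$\Sp^{n+1}\subset\R^{n+2}$ onto the first $n$ coordinates maps surface measure
to a multiple of Lebesgue measure on $B$. It identifies $L^2(B)$ with the
functions on the sphere that are invariant under rotations of the last two
coordinates. It also identifies $\mathcal V_m$ with the invariant spherical
harmonics of degree $m$. So $W^s$ is the invariant part of $H^s(\Sp^{n+1})$.
Over $B$ the sphere is the product $B\times\Sp^1$. This has the following
consequences, for all real $s,s'$.
\begin{itemize}[noitemsep]
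  \item Multiplication by $\chi\in C_c^\infty(B)$ is bounded from $W^s$ to
  $H^s(\R^n)$ and from $H^s(\R^n)$ to $W^s$.
  \item A kernel in $C^\infty(\Bc\times\Bc)$ defines an operator
  $W^s\to W^{s'}$, whose norm is bounded in terms of finitely many derivatives
  of the kernel.
  \item The inclusion $W^s\subset W^{s-1}$ is compact, and the elements of
  $\bigcap_sW^s$ are bounded smooth functions on $B$.
\end{itemize}

Let $h(x):=-\frac12\log(1-|x|^2)$ and $k_g(x,y):=h(x)+h(y)-d_g(x,y)$. This
kernel is square integrable. Let $K_g$ be its integral operator, and let $\Pi$
be the projection that removes the mean. On $W_0^0$ we set $A_g:=\Pi K_g$, so
that $\E_g(f)=\langle A_gf,f\rangle_{L^2}$. From
$\cosh d_{g_0}(x,y)=(1-x\cdot y)e^{h(x)+h(y)}$ we get
\begin{equation}\label{eq:k0}
  k_{g_0}(x,y)=-\log\Big(1-x\cdot y+\sqrt{(1-x\cdot y)^2-(1-|x|^2)(1-|y|^2)}\Big),
\end{equation}
which is smooth on $\Bc\times\Bc$ away from the diagonal.

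The proof uses three lemmas. The first diagonalizes the hyperbolic energy. It
is a variant of the singular value decomposition of the Radon transform
\citep{davison81,louis84}. Sobolev scales like $W^s$ have been used for ray
transforms on disks by \citet{monard20} and \citet{eptaminitakis24}. The second
lemma describes $d_g$ at infinity, and the third is a regularity estimate up to
the boundary.

\begin{lemma}\label{lem:spectrum}
There is a constant $c_n>0$ such that, for $m\ge1$ and $f\in\mathcal V_m$,
\[
  A_{g_0}f=\frac{c_n}{m(m+1)\cdots(m+n)}\,f .
\]
Hence $A_{g_0}:W^s_0\to W_0^{s+n+1}$ is an isomorphism for all $s$, and
$\Lambda(g_0)>0$.
\end{lemma}

\begin{lemma}\label{lem:boundary}
For an admissible family, $k_{g_\tau}(x,y)$ extends to a smooth function of
$\tau\in[0,1]$ and $(x,y)\in\Bc\times\Bc$ with $x\ne y$.
\end{lemma}

\begin{lemma}\label{lem:regularity}
Let $g$ be admissible and $s\in\R$. Then $A_g$ defines a bounded operator
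$W_0^s\to W_0^{s+n+1}$, which is norm-continuous along admissible families. If
$f\in W_0^{s-1}$ and $A_gf\in W^{s+n+1}$, then $f\in W^s$ and
\begin{equation}\label{eq:apriori}
  \norm f_s\le C\big(\norm{A_gf}_{s+n+1}+\norm f_{s-1}\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:spectrum}]
The half-spaces are the sets $\{x\cdot\theta>p\}$ with $\theta\in\Sp^{n-1}$ and
$p=\tanh\rho\in(-1,1)$. Up to a constant, their invariant measure is
\[
  \cosh^{n-1}\!\rho\dd\rho\dd\theta=(1-p^2)^{-a}\dd p\dd\theta .
\]
Let $G_m$ be the orthogonal polynomial of degree $m$ for the weight
$(1-p^2)^{a-1}$, normalized by $G_m(1)=1$. It is the zonal harmonic of
$\Sp^{n+1}$, so
\begin{gather}
  \big((1-p^2)^aG_m'\big)'=-m(m+n)(1-p^2)^{a-1}G_m,\label{eq:gegenbauer}\\
  \gamma_m:=\int_{-1}^1G_m^2(1-p^2)^{a-1}\dd p
  =\gamma_0\,\frac{m!\,n!}{(2m+n)(m+n-1)!}.\notag
\end{gather}
Let $f\in\mathcal V_m$. Its integral over the slice $\{x\cdot\theta=p\}$ is
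\[
  (1-p^2)^{a-1}\int_{w\perp\theta,\ |w|<1}f\big(p\theta+\sqrt{1-p^2}\,w\big)\dd w .
\]
Odd powers of $w$ integrate to zero, so the last integral is a polynomial in
$p$ of degree at most $m$. It is orthogonal to all polynomials $q$ of lower
degree for the weight $(1-p^2)^{a-1}$, because
$\int f(x)q(x\cdot\theta)\dd x=0$. Evaluating at $p=1$ shows that it equals
$\omega f(\theta)G_m(p)$, where $\omega$ is the volume of the unit ball of
$\R^{n-1}$. By \eqref{eq:gegenbauer},
\[
  \int_{x\cdot\theta>p}f\dd x=\frac{\omega f(\theta)}{m(m+n)}\,(1-p^2)^aG_m'(p),
  \qquad
  \int_{-1}^1G_m'G_l'(1-p^2)^a\dd p=m(m+n)\gamma_m\delta_{ml}.
\]
So by \eqref{eq:crofton} and polarization, the spaces $\mathcal V_m$, $m\ge1$,
are orthogonal for $\E_{g_0}$, and
\[
  \E_{g_0}(f)=\frac{c\,\gamma_m}{m(m+n)}\int_{\Sp^{n-1}}f^2 ,
\]
where $c>0$ depends only on $n$. Since $x\cdot\nabla f-mf$ has degree less than
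$m$, we have
$\int_{\Sp^{n-1}}f^2=\int_B\operatorname{div}(xf^2)=(2m+n)\int_Bf^2$. This
gives the stated eigenvalue.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:boundary}]
Smoothness is clear when both points are interior. Fix $\tau_0$ and distinct
$x_0,y_0\in\partial B$. Outside $D$, straight segments that end at $x_0$ and
$y_0$ are geodesic rays for $g_{\tau_0}$. They are not asymptotic, because
$g_{\tau_0}$ is bi-Lipschitz to the hyperbolic metric. Let $\gamma$ be a
$g_{\tau_0}$-geodesic asymptotic to both. Its ends leave $D$ and stay at
bounded hyperbolic distance from these rays, so they are straight segments
ending at $x_0$ and $y_0$.

Take disjoint Euclidean balls $U,U'$ about $x_0,y_0$ that miss $D$. Choose
points $z_0\in U$ and $z_0'\in U'$ on the straight ends of $\gamma$, and small
hypersurfaces $\Sigma\ni z_0$, $\Sigma'\ni z_0'$ orthogonal to $\gamma$. Put
$b(x,z):=d_{g_0}(x,z)-h(x)$. By \eqref{eq:k0}, $b$ is smooth near $(x_0,z_0)$
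and $(y_0,z_0')$. Moreover, $b(x_0,z)=h(z)+\log(2-2x_0\cdot z)$ is a hyperbolic
Busemann function centered at $x_0$, and likewise for $y_0$. Consider
\[
  \Psi(z,z'):=b(x,z)+d_{g_\tau}(z,z')+b(y,z').
\]
For $(\tau,x,y)=(\tau_0,x_0,y_0)$, the full gradient of $\Psi$ vanishes at
$(z_0,z_0')$. The middle term is convex, and the Hessian of a hyperbolic
Busemann function is positive definite orthogonally to its gradient. So
$(z_0,z_0')$ is a non-degenerate critical point of
$\Psi|_{\Sigma\times\Sigma'}$. By the implicit function theorem, it continues
to a critical point $(z,z')$ that depends smoothly on $(\tau,x,y)$.

Let $x,y$ be interior points, with $(\tau,x,y)$ close to $(\tau_0,x_0,y_0)$.
Follow the straight segment from $x$ to $z$, the $g_\tau$-segment from $z$ to
$z'$, and the straight segment from $z'$ to $y$. All three are
$g_\tau$-geodesics, since $U$ and $U'$ miss $D$. At $z$, the two unit tangents
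have the same component along $\Sigma$, by criticality. They point to the same
side of $\Sigma$, by continuity. So they agree, and the same holds at $z'$. The
whole path is thus a geodesic, and it minimizes length. Hence
$k_{g_\tau}(x,y)=-\Psi(z,z')$, which is smooth up to the boundary.

If only $y_0$ is on the boundary, apply the same argument to the ray from $x_0$
to $y_0$ and to the function $d_{g_\tau}(x,z')+b(y,z')$ of $z'\in\Sigma'$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:regularity}]
We first check that $K_g$ is an elliptic pseudodifferential operator of order
$-(n+1)$ in the open ball. There $h$ is smooth, so only $d_g$ matters. By
Taylor's formula, $d_g(x,x-z)^2=G(x,z)[z,z]$ for a smooth family of quadratic
forms with $G(x,0)=g(x)$. So, locally uniformly,
\begin{equation}\label{eq:symbol}
  |\partial_x^\alpha\partial_z^\beta\, d_g(x,x-z)|\le C_{\alpha\beta}|z|^{j-|\beta|}
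  \qquad\text{with } j=1,
\end{equation}
and $d_g(x,x-z)-|z|_{g(x)}$ satisfies these bounds with $j=2$. A compactly
supported kernel that satisfies \eqref{eq:symbol} has its symbol in
$S^{-n-j}_{1,0}$. Indeed, its dyadic piece $|z|\approx2^{-i}$ contributes at
most $C_N2^{-i(n+j+|\gamma|)}(1+2^{-i}|\xi|)^{-N}$ to the derivative
$\partial_x^\alpha\partial_\xi^\gamma$ of the symbol, and one sums over $i$.
Away from $\xi=0$, the Fourier transform of $|z|$ is a non-zero multiple of
$|\xi|^{-n-1}$. This gives ellipticity. Along a family,
$\partial_\tau d_{g_\tau}$ also satisfies \eqref{eq:symbol} with $j=1$, so the
symbol seminorms of $d_{g_\tau}-d_{g_{\tau'}}$ are $O(|\tau-\tau'|)$.

Choose $\chi\in C_c^\infty(B)$ equal to $1$ near $D$, and write
\begin{equation}\label{eq:split}
  A_g=A_{g_0}+\Pi\chi(K_g-K_{g_0})\chi+\Pi S,
\end{equation}
where $S$ has kernel $(1-\chi(x)\chi(y))(k_g-k_{g_0})(x,y)$. This kernel
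vanishes near every diagonal point $(z,z)$ of $\Bc\times\Bc$. For $z\in D$,
that is due to the first factor. For $z\notin D$, straight segments near $z$
are geodesics of both metrics, so the two distances agree. By
Lemma~\ref{lem:boundary}, the kernel of $S$ is therefore smooth on
$\Bc\times\Bc$, and smooth in $\tau$ along families. Together with
Lemma~\ref{lem:spectrum}, this proves boundedness and norm-continuity.

Now take $\chi_1,\chi_2\in C_c^\infty(B)$ with $\chi_1=1$ near
$\operatorname{supp}\chi$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. The
Euclidean Laplacian $\Delta$ kills constants, so
\[
  \chi_1\Delta K_g(\chi_2f)=\chi_1\Delta A_gf-\chi_1\Delta K_g\big((1-\chi_2)f\big).
\]
The last operator has a smooth kernel on $\Bc\times\Bc$, by
Lemma~\ref{lem:boundary}. So the identity extends from polynomials to all
$f\in W_0^{s-1}$. Call $N$ the bracket in \eqref{eq:apriori}. The right side
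of the identity has norm at most $CN$ in $H^{s+n-1}$. Since $\Delta K_g$ is
elliptic of order $1-n$, \eqref{eq:elliptic} gives $\norm{\chi f}_{H^s}\le CN$.
Then \eqref{eq:split} gives $\norm{A_{g_0}f}_{s+n+1}\le CN$, and
Lemma~\ref{lem:spectrum} yields \eqref{eq:apriori}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:charac}]
By Lemma~\ref{lem:regularity} with $s=-a$, $\langle A_gf,f\rangle$ is a bounded
quadratic form on $W_0^{-a}$, and it is norm-continuous along families. Its
infimum over the unit sphere is $\Lambda(g)$, which is therefore continuous.

Suppose that $\Lambda(g)=0$, and take $f_j\in W_0^{-a}$ with
$\norm{f_j}_{-a}=1$ and $\langle A_gf_j,f_j\rangle\to0$. The form is
non-negative, so the Cauchy--Schwarz inequality gives $\norm{A_gf_j}_a\to0$.
Along a subsequence, $f_j$ converges to some $f$, weakly in $W_0^{-a}$ and
strongly in $W_0^{-a-1}$. Then $A_gf=0$. Applying \eqref{eq:apriori} to $f_j$
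with $s=-a$ gives $1\le C\norm f_{-a-1}$ in the limit, so $f\ne0$. Repeated use
of Lemma~\ref{lem:regularity} puts $f$ in every $W^s_0$. So $f$ is a bounded
smooth function with $\int f=0$ and $\E_g(f)=0$. This proves the last assertion
and (i)~$\Rightarrow$~(ii).

Assume (ii), and let $w$ be a polynomial. If $P,Q$ have smooth compactly
supported densities, the duality between $W^a$ and $W^{-a}$ gives
\[
  \Big|\int w\dd(P-Q)\Big|^2\le\norm w_a^2\,\E_g(P-Q)/\Lambda(g).
\]
Both sides are continuous for the $1$-Wasserstein distance, so this holds for
all $P,Q\in\Pone$. Hence $\E_g(P_j-P)\to0$ implies convergence against
polynomials, and so against all of $C(\Bc)$. In particular $P_j\to P$ vaguely
on $B$. Since $P(B)=1$, the convergence is weak, which is (iii). Finally, (iii)
applied to constant sequences gives (i).
\end{proof}

\section{Dimension three and higher: separation can fail}\label{sec:counter}

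We can now answer Question~\ref{q:lyons}.

\begin{theorem}\label{thm:counter}
For every $n\ge3$, there is an $n$-dimensional Cartan--Hadamard manifold that
has negative type but not strong negative type. It is rotationally symmetric,
its curvature lies between two negative constants, and its metric is that of
hyperbolic space outside a compact set. It carries probability measures
$P\ne Q$, with smooth positive densities and exponential tails, such that
$\E(P-Q)=0$.
\end{theorem}

\begin{remark}[On the scope of Theorem~\ref{thm:counter}]
Higher moments, smooth densities and bounded geometry do not restore a positive
answer, since the example has all three. By Theorem~\ref{thm:known}, its energy
distance still separates all finitely supported distributions.
\end{remark}

In view of Theorem~\ref{thm:charac}, we only need an admissible family that
joins $g_0$ to a metric that is not of negative type. We obtain that metric
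from a cone. For $r,r'\in[1,2]$ and $\alpha\ge0$, put
\[
  \delta(r,r',\alpha):=\big(r^2+r'^2-2rr'\cos\min(\alpha,\pi)\big)^{1/2}.
\]
This is the distance, in a Euclidean cone, between points of radii $r,r'$ whose
base points are at distance $\alpha$ \citep[Ch.~I.5]{bridson99}. The first lemma
below combines the diffusing sequences of \citet{simon23} with the fact that
radial positive definite functions are smoother away from the origin than at
it \citep{schoenberg38,gneiting99}. The second lemma smooths the cone.

\begin{lemma}\label{lem:cone}
The space $Y:=[1,2]\times\R^2$, with distance $\delta(r,r',|u-u'|)$ between
$(r,u)$ and $(r',u')$, is not of negative type.
\end{lemma}

\begin{lemma}\label{lem:smoothing}
Let $n\ge3$. There is a smooth $\varphi:[0,\infty)\to[0,\infty)$, equal to
$\sinh$ near $0$ and near $\infty$ and with $\varphi''>0$ on $(0,\infty)$, such
that the metric $\mathrm dr^2+\varphi(r)^2g_{\Sp^{n-1}}$ is not of negative
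type.
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{lem:cone}]
Suppose that $Y$ has negative type. The kernel
$\kappa:=r+r'-\delta(r,r',|u-u'|)$ is bounded and continuous, and it vanishes
when $|u-u'|\ge\pi$. For compactly supported $\mu$ of mass zero, we have
$\iint\kappa\dd\mu\dd\mu=\E(\mu)\ge0$.

Now let $\mu$ have compact support and arbitrary mass $c$. Let $P_N$ be uniform
on $N$ points $(1,u_i)$, where the $u_i$ are at distance at least $\pi$ from
each other and from the projection of $\operatorname{supp}\mu$. Then $\mu-cP_N$
has mass zero, so
\[
  0\le\E(\mu-cP_N)=\iint\kappa\dd\mu\dd\mu+\frac{2c^2}N .
\]
Letting $N\to\infty$ shows that $\kappa$ is positive definite. Hence so is the
function $u\mapsto F(|u|)$ on $\R^2$, where
\[
  F(\alpha):=\int_1^2\!\!\int_1^2\big(r+r'-\delta(r,r',\alpha)\big)\dd r\dd r' .
\]
By Bochner's theorem, $F(\alpha)=\int J_0(\omega\alpha)\dd\sigma(\omega)$ for a
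finite positive measure $\sigma$ on $[0,\infty)$, where $J_0$ is the Bessel
function.

From $\delta^2\le(r-r')^2+4\alpha^2$ we get
\[
  \delta-|r-r'|\le\min\Big(2\alpha,\frac{2\alpha^2}{|r-r'|}\Big)
  \le2\alpha^{7/4}|r-r'|^{-3/4},
\]
so $F(0)-F(\alpha)\le C\alpha^{7/4}$. As $F$ is bounded, Tonelli's theorem gives
\[
  \int\omega^{3/2}\dd\sigma(\omega)\cdot\int_0^\infty\frac{1-J_0(s)}{s^{5/2}}\dd s
  =\int_0^\infty\frac{F(0)-F(\alpha)}{\alpha^{5/2}}\dd\alpha<\infty .
\]
Since $|J_0'(s)|+|J_0''(s)|\le Cs^{-1/2}$, we can differentiate twice under the
integral sign, and $F\in C^2(0,\infty)$. But $F=0$ on $[\pi,\infty)$, whereas
the definition of $\delta$ gives
\[
  F''(\pi^-)=\int_1^2\!\!\int_1^2\frac{rr'}{r+r'}\dd r\dd r'>0 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:smoothing}]
By Lemma~\ref{lem:cone}, some measure of mass zero on finitely many points
$(r_i,u_i)$ of $Y$ has negative energy. This persists under small changes of
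the pairwise distances. We make three such changes.

First, view $\R^2$ as a subspace of a tangent space of $\Sp^{n-1}$, which is
possible because $n\ge3$, and set $\theta_i:=\exp(u_i/\beta)$. As
$\beta\to\infty$, $\beta\,d_{\Sp^{n-1}}(\theta_i,\theta_j)\to|u_i-u_j|$. So for
a large $\beta>\sinh(3)/3$, the points $(r_i,\theta_i)$ violate negative type
in the cone $\mathrm dr^2+\beta^2r^2g_{\Sp^{n-1}}$.

Second, for small $\eta>0$, consider the convex function
$\max(\sinh r,\beta(r-\eta^2))$. It equals $\sinh r$ near $0$ and near
$\infty$, and it equals $\beta(r-\eta^2)$ on a neighborhood of $[\eta,2]$.
Round its two corners to get a smooth convex function $\psi$ with the same
properties. We compare the metric $\mathrm dr^2+\psi^2g_{\Sp^{n-1}}$ with the
cone. In both spaces, the radial retraction onto $\{r\le2\}$ does not increase
lengths, and $\{r\le\eta\}$ has diameter at most $2\eta$. On
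$\{\eta\le r\le2\}$, lengths agree up to a factor $1-\eta$. So the distances
between the points $(r_i,\theta_i)$ change by $O(\eta)$, and we fix $\eta$
small enough.

Third, take $\varphi:=(1-\epsilon)\psi+\epsilon\sinh$ with $\epsilon>0$ small.
Then $\varphi''>0$ on $(0,\infty)$, and $\varphi/\psi\to1$ uniformly as
$\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:counter}]
Take $\varphi$ from Lemma~\ref{lem:smoothing}. For $\tau\in[0,1]$, set
\[
  \varphi_\tau:=(1-\tau)\sinh+\tau\varphi,\qquad
  g_\tau:=\mathrm dr^2+\varphi_\tau(r)^2g_{\Sp^{n-1}} ,
\]
and carry these metrics to $B$ by $x=\theta\tanh r$. Then $g_0$ is the Klein
metric, and $g_\tau=g_0$ outside a fixed compact shell. The sectional
curvatures of $g_\tau$ lie between $-\varphi_\tau''/\varphi_\tau$ and
$(1-\varphi_\tau'^2)/\varphi_\tau^2$. Both are negative for $r>0$, since
$\varphi_\tau''>0$ and $\varphi_\tau'(0)=1$, and both equal $-1$ outside the
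shell. So the family is admissible.

We have $\Lambda(g_0)>0$ by Lemma~\ref{lem:spectrum}, and $\Lambda(g_1)<0$ by
Lemma~\ref{lem:smoothing}. By continuity, $\Lambda(g_{\tau_*})=0$ for some
$\tau_*\in(0,1)$. The manifold $(B,g_{\tau_*})$ has negative type, and
Theorem~\ref{thm:charac} provides a bounded smooth $f\ne0$ with mean zero and
energy zero. Scale it so that $|f|\le1/2$, and let
\[
  P:=(1+f)\dd x/|B|,\qquad Q:=\mathrm dx/|B| .
\]
Then $P\neq Q$ and $\E(P-Q)=0$. The distance to the origin is $r$, and
$1-|x|\le2e^{-2r}$. So both measures give mass $O(e^{-2s})$ to $\{r>s\}$.
\end{proof}

We end with the consequence for independence testing. For random variables
$X,Z$ with values in metric spaces and finite first moments, let
$\operatorname{dcov}(X,Z)$ be the distance covariance of \citet{lyons13}.

\begin{corollary}\label{cor:dcov}
If $X$ and $Z$ take values in Cartan--Hadamard surfaces and have finite first
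moments, then $\operatorname{dcov}(X,Z)=0$ if and only if they are independent.
On each manifold of Theorem~\ref{thm:counter}, there is a random point $X$ with
exponential tails and a fair coin $Z\in\{0,1\}$ that are dependent and satisfy
$\operatorname{dcov}(X,Z)=0$.
\end{corollary}

\begin{proof}
\citet{lyons13} proved the first equivalence for all separable spaces of strong
negative type, so it follows from Theorem~\ref{thm:surface}. For the second
claim, draw $X$ from $P$ if $Z=0$ and from $Q$ if $Z=1$. The joint law minus
the product of its marginals is
$\Theta=\frac14(P-Q)\otimes(\delta_0-\delta_1)\ne0$, and
\[
  \operatorname{dcov}(X,Z)=\iint d(x,x')\,|z-z'|\dd\Theta\dd\Theta
  =\tfrac18\,\E(P-Q)=0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Lyons's question has a positive answer for surfaces and a negative answer in
every higher dimension. On a Cartan--Hadamard surface, energy distance and
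distance covariance identify distributions and independence as they do in the
plane. From dimension three on, a compactly supported change of the hyperbolic
metric can destroy both properties while preserving negative type. Our critical
metric comes from the intermediate value theorem, so it is not explicit. We do
not know whether there are counterexamples with curvature arbitrarily close to
$-1$, or with a cocompact isometry group. We also leave open whether strong
negative type implies the control of weak convergence on all Cartan--Hadamard
manifolds, as it does in the setting of Theorem~\ref{thm:charac}.

\end{document}
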